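\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Vl}{V^{\mathrm{loc}}}
\newcommand{\Vg}{V^{\mathrm{glo}}}

\begin{document}

\title{One Round as One Step: A Short Proof of the FedAL Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated knowledge distillation (KD) trains models of different architectures by exchanging their predictions. The \texttt{FedAL} algorithm of Han, Shi, and Huang adds a discriminator to this scheme, and its main guarantee is a convergence bound for non-convex losses. The original proof unrolls three recursions for the drift of the gradients within a round. In this paper, we treat the whole round as one step along a randomly selected gradient. A triangle inequality then replaces the recursions. We obtain the same bound over the same range of step sizes, with the constants $4$ and $20$ improved to $3$ and $16$. Our hypotheses are those used in the original proof. Some of them are missing from the printed theorem, and we show by counterexamples that the theorem is false without them. The same argument covers independent mini-batches and conflicting training stages, once the variance and smoothness constants account for these effects.
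\end{abstract}

\section{Introduction}
Clients that keep both their data and their architectures private cannot learn together by averaging parameters. In \textit{federated KD}, they exchange predictions on public data instead~\cite{fedmd}. Han, Shi, and Huang~\cite{fedal} proposed \texttt{FedAL}, in which a server also trains a discriminator to recognize the client behind each prediction. Their convergence theorem~\cite[Theorem V.8]{fedal} bounds the average squared gradient of the clients and the discriminator. That theorem is our subject. We do not treat their equilibrium and generalization results.

The original proof takes several pages. It bounds the drift of the gradients separately for local training, global knowledge transfer, and the discriminator. It then substitutes the three estimates into a descent inequality.

\textbf{Key question}: \emph{Can we obtain the convergence bound without following the inner iterations one at a time?}

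There are two obstacles. First, the players have different step sizes and take different numbers of steps, so a coarse estimate can lose the stated constants or the stated range of step sizes. Second, the hypotheses need care. The theorem subtracts two values of an object $\F$ that is defined as a list of objectives. Its proof treats $\F$ as a scalar potential, and it also uses relations between stochastic gradients that the listed assumptions do not imply. \emph{Under the listed assumptions alone, the theorem is false.} We therefore state these premises explicitly and prove the full inequality from them.

This paper makes three contributions.
\begin{itemize}
\item \textit{A short proof}: We prove the bound with the original $L$, $\sigma$, and step sizes, and with smaller numerical constants (Theorem~\ref{thm:main}). The entire proof is in Sections~\ref{sup:lemma} and~\ref{sup:main}. It uses no lemma of~\cite{fedal}.
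\item \textit{Independent mini-batches}: With redefined $L$ and $\sigma$, the same argument dispenses with the extra relations between stochastic gradients (Theorem~\ref{thm:fresh}).
\item \textit{Counterexamples}: Two-client logistic regression violates the printed theorem, and without a potential the gradients need not decay at all (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Related Work}
The closest earlier analysis is that of \texttt{Flex-VFL} by Castiglia, Wang, and Patterson~\cite{flex}. They compare each inner gradient with the first gradient of its round, and we keep that comparison. Their Lemma~1 has the same form as the drift estimate in~\cite{fedal}, and their Theorem~1 has the same form as the \texttt{FedAL} bound. Table~\ref{tab:compare} compares the three arguments.

\begin{table}[ht]
\centering
\caption{Comparison of the Convergence Proofs.}
\label{tab:compare}
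\begin{tabular}{llll}
\hline
Ref. & Method & Control of the inner iterations & Step size allowed for $2\tau$ steps per round\\
\hline
\cite{flex} & \texttt{Flex-VFL} & Separate drift lemma & $1/(32L\tau)$\\
\cite{fedal} & \texttt{FedAL} & Three unrolled recursions & $1/(8L\tau)$\\
This paper & \texttt{FedAL} & One inequality for all players & $1/(8L\tau)$\\
\hline
\end{tabular}
\end{table}

Several ingredients come from stochastic optimization. Telescoping a descent inequality is standard~\cite{gl}. Bertsekas and Tsitsiklis~\cite{bt} view a cycle of incremental updates as a gradient step with an error. Bounding a deviation by a fraction of itself is familiar from random reshuffling~\cite[Lemma 5]{rr} and federated optimization~\cite{nova}. The reshuffling analysis also measures disagreement between components as a variance. Our simplification is to apply such a bound to a single quantity that controls both the drift and the second-order term, for all players and both stages at once.

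Recent convergence results for federated KD concern gradient compression~\cite{ascend} and peer-to-peer gossip~\cite{gossip}. Those algorithms have no discriminator. Gradient descent-ascent is known to cycle in non-convex games~\cite{hsieh,mourrat}, and our second counterexample realizes this behavior within the \texttt{FedAL} losses.

\section{Problem Formulation and Preliminaries}
We first recall the algorithm and then state the bound to be proved.

\subsection{The \texttt{FedAL} Algorithm}
Client $n\in\{1,\ldots,N\}$ has a parameter $\theta_n$, a labeled dataset $\mathcal{D}_n$, and logits $f_n(x,\theta_n)\in\mathbb{R}^K$. Its prediction is $p_n=\operatorname{softmax}(f_n/E)$, where $E$ is a temperature. The prediction $\bar p_{-n}$ is formed in the same way from the average logits of the other clients. The discriminator has a parameter $w$ and logits $h(p,w)\in\mathbb{R}^N$. Put $U_n=\log[\operatorname{softmax}h(p_n,w)]_n$. With a public dataset $\mathcal{P}$, a supervised loss $\ell$, and the KL divergence $\mathscr{K}$, the objectives are
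\begin{align*}
\Vl_n&=\Ex_{\mathcal{D}_n}\big[\ell(y,f_n)+\mathscr{K}(p_n',p_n)\big], &
\mathcal{V}_n&=\Vl_n+\Vg_n,\\
\Vg_n&=\Ex_{\mathcal{P}}\big[\mathscr{K}(\bar p_{-n},p_n)+U_n+\mathscr{K}(p_n',p_n)\big], &
\mathcal{U}&=\frac1N\sum_{n=1}^N\Ex_{\mathcal{P}}[U_n].
\end{align*}
In the less-forgetting terms, $p_n'$ is the prediction at the \emph{anchor}, which is the client's parameter at the start of the stage.

Round $t$ has two stages. In local training, each client takes $\tau$ stochastic descent steps on $\Vl_n$. Global knowledge transfer then repeats the following $\tau$ times: the server takes a stochastic ascent step on $\mathcal{U}$, after which all clients take a stochastic descent step on $\Vg_n$. The deterministic step sizes are $\eta_l^t>0$ for clients and $\eta_d^t>0$ for the server.

\subsection{The Convergence Bound}
Call the server player $0$, and let $z^t=(w,\theta_1,\ldots,\theta_N)$ be the state at the start of round $t$. We omit $t$ from other symbols when the round is fixed. Evaluating gradients at $z^t$, set
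\[
(m_0,\eta_0,a_0)=(\tau,\ \eta_d^t,\ -\nabla_w\mathcal{U}),\qquad
(m_n,\eta_n,a_n)=(2\tau,\ \eta_l^t,\ \nabla_{\theta_n}\mathcal{V}_n).
\]
Let $g_{j,0},\ldots,g_{j,m_j-1}$ be the stochastic gradients used by player $j$ in the round, with the sign reversed for the server. Thus
\begin{equation}\label{eq:update}
z_j^{t+1}=z_j^t-\eta_j\sum_{i<m_j}g_{j,i}.
\end{equation}
Write $\Ex^t$ for expectation conditional on the earlier rounds, and $\|X\|_t=(\Ex^t\|X\|^2)^{1/2}$. Stochastic gradients are square integrable throughout. In the setting of~\cite{fedal} they are even bounded.

Let $S=\sum_{t<T}\sum_{j=0}^N\eta_j^t$, and let $\Delta=\F(z^0)-\F^*$ be the initial optimality gap. Theorem~V.8 of~\cite{fedal} asserts that, if $\eta_l^t,\eta_d^t\le 1/(8L\tau)$, then
\begin{equation}\label{eq:bound}
\frac1S\sum_{t<T}\sum_{j=0}^N\eta_j^t\,\Ex\|a_j^t\|^2
\le\frac{C_1\Delta}{S\tau}+\frac{C_2L\tau\sigma^2}{S}\sum_{t<T}\sum_{j=0}^N(\eta_j^t)^2
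\end{equation}
with $(C_1,C_2)=(4,20)$ and
\begin{equation}\label{eq:constants}
L=\max\Big\{L_{\rm o},\sqrt{3L_{\rm v}^2+L_{\rm w}^2},L_{\rm u}\Big\},\qquad
\sigma=\max\{\sigma_{\rm v},\sigma_{\rm u}\}.
\end{equation}
Here $L_{\rm o},L_{\rm v},L_{\rm w},L_{\rm u}$ are smoothness constants of $\F,\Vl_n,\Vg_n,\mathcal{U}$. The numbers $\sigma_{\rm v}^2,\sigma_{\rm w}^2,\sigma_{\rm u}^2$ bound the variances of the mini-batch gradients of $\Vl_n,\Vg_n,\mathcal{U}$.

The \emph{listed assumptions}~\cite[Assumptions V.4--V.7]{fedal} are that $f_n$, $p_n$, $\ell$, and $h$ are Lipschitz, that $f_n$ has a Lipschitz derivative, and that the mini-batch gradient of every loss component is unbiased with bounded variance.

\section{Theoretical Analysis}
We state the premises of the original proof and derive~\eqref{eq:bound} from them. We then examine which premises can be removed. All proofs are in the supplementary material.

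\subsection{Convergence Analysis}

\begin{assumption}[Potential]\label{as:potential}
The function $\F$ is real-valued, is bounded below by $\F^*$, and has an $L_{\rm o}$-Lipschitz gradient. In every round, $\nabla\F(z^t)=a:=(a_0,\ldots,a_N)$.
\end{assumption}

\begin{assumption}[Gradients within a round]\label{as:round}
For every round and every player $j$,
\begin{enumerate}
\item[(i)] $\Ex^t g_{j,0}=a_j$ and $\|g_{j,0}-a_j\|_t\le\sigma$;
\item[(ii)] $\|g_{j,i+1}-g_{j,i}\|_t\le L\eta_j\|g_{j,i}\|_t$ for $0\le i<m_j-1$.
\end{enumerate}
\end{assumption}

\textbf{Remark}: The supplement of~\cite{fedal} uses each of these premises, with constants no larger than those in~\eqref{eq:constants}.
\begin{itemize}
\item It defines $\nabla\F$ as the stacked gradient, applies the descent inequality to $\F$, and bounds the final value below by the optimal one. This is Assumption~\ref{as:potential}. It writes the server's update as a descent step, which corresponds to our sign for $a_0$.
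\item Just before proving the theorem, it identifies $\nabla\mathcal{V}_n$ with $\nabla\Vl_n$ at the start of a round. It also treats $\mathcal{U}$ as a function of $w$ alone. With these conventions, (i) is unbiasedness and bounded variance at the first step.
\item Its proof of the lemma on the model update in one round uses (ii) with $L_{\rm v}$, $L_{\rm w}$, and $L_{\rm u}$. At the change of stage, it identifies the first transfer gradient with the local gradient at the same point.
\end{itemize}

\begin{theorem}[Convergence bound]\label{thm:main}
Let Assumptions~\ref{as:potential} and~\ref{as:round} hold with $L\ge L_{\rm o}$, and let $\eta_l^t,\eta_d^t\le1/(8L\tau)$. Then~\eqref{eq:bound} holds for every $T\ge1$ with $(C_1,C_2)=(3,16)$, and hence with $(4,20)$.
\end{theorem}

The proof writes a round as one step. Draw an auxiliary index $k$ uniformly from $\{0,\ldots,2\tau-1\}$, independently of the algorithm, and include it in $\Ex^t$. Let $g$ be the vector with blocks $g_j=g_{j,\,k\bmod m_j}$. Let $P$ be the diagonal matrix that multiplies block $j$ by $m_j\eta_j$. The update~\eqref{eq:update} and the step-size condition give
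\begin{equation}\label{eq:onestep}
z^{t+1}=z^t-\Ex_k[Pg],\qquad \|P\|\le\frac1{4L},
\end{equation}
where $\Ex_k$ averages over $k$ only. It remains to compare $g$ with a vector $q$ whose mean is known.

\begin{lemma}[One round as one step]\label{lem:step}
Let Assumption~\ref{as:potential} hold, $L\ge L_{\rm o}$, and $\eta_j\le1/(8L\tau)$ for all $j$. Suppose that a random vector $q$ and numbers $c_j\in\{1,2\}$ satisfy
\begin{equation}\label{eq:q}
m_j\Ex^t q_j=c_j\tau a_j,\qquad \|q_j-\Ex^tq_j\|_t\le\sigma,\qquad \|g-q\|_t\le L\|Pg\|_t.
\end{equation}
Then
\[
\Ex^t\F(z^{t+1})\le\F(z^t)-\frac\tau3\sum_j\eta_j\|a_j\|^2+\frac{16}3L\tau^2\sigma^2\sum_j\eta_j^2.
\]
\end{lemma}

Theorem~\ref{thm:main} follows by taking $q_j=g_{j,0}$. We make two observations.
\begin{itemize}
\item \textbf{Source of the simplification}: The number $\|Pg\|_t$ bounds the displacement of the round and, after multiplication by $L$, the gradient error. It is the only quantity that we need to estimate.
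\item \textbf{Rate}: If $T\ge64L^2\tau$ and $\eta_l^t=\eta_d^t=1/\sqrt{T\tau}$, the bound equals $\big(3\Delta/(N+1)+16L\tau\sigma^2\big)/\sqrt{T\tau}$. This recovers the rate derived in~\cite{fedal}.
\end{itemize}

\subsection{Independent Mini-Batches}
Assumption~\ref{as:round} is restrictive, since a gradient can jump when the mini-batch or the objective changes. Another choice of $q$ avoids it. In this subsection, $a_n=\nabla\Vl_n+\nabla\Vg_n$ is evaluated with the state and both anchors at $z^t$.

\begin{theorem}[Independent mini-batches]\label{thm:fresh}
Let Assumption~\ref{as:potential} hold, and suppose the following.
\begin{enumerate}
\item[(i)] The mini-batches of each round are independent of earlier rounds. At fixed arguments, they give unbiased gradients of $\Vl_n,\Vg_n,\mathcal{U}$ with variances at most $\sigma_{\rm v}^2,\sigma_{\rm w}^2,\sigma_{\rm u}^2$.
\item[(ii)] For fixed mini-batches, the stacked local gradients, the stacked transfer gradients, and the server gradient each change by at most $\Lambda\delta$ when the state and the vector of anchors each move by at most $\delta$.
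\item[(iii)] At every $z^t$, we have $\|\nabla\Vl_n-\nabla\Vg_n\|\le\zeta$ for all $n$.
\end{enumerate}
Set
\[
L=\max\{L_{\rm o},\sqrt2\,\Lambda\},\qquad
\sigma^2=\max\Big\{\sigma_{\rm u}^2,\ \frac{\sigma_{\rm v}^2+\sigma_{\rm w}^2}2+\frac{\zeta^2}4\Big\}.
\]
If $\eta_l^t,\eta_d^t\le1/(8L\tau)$, then~\eqref{eq:bound} holds with $(C_1,C_2)=(3,16)$.
\end{theorem}

The index $k$ selects the stage at random, so disagreement between the stages becomes part of the variance.

\subsection{Need for the Additional Premises}

\begin{proposition}[Counterexamples]\label{prop:counter}
There are two instances of \texttt{FedAL} with $N=2$ and $\tau=1$ that satisfy the listed assumptions with all variances zero, and that behave as follows when $\eta_l^t=\eta_d^t=\eta$.
\begin{enumerate}
\item[(a)] In the first, for every $\eta>0$ there is an initialization for which Assumption~\ref{as:potential} holds and the left side of~\eqref{eq:bound} is a positive number independent of $T$.
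\item[(b)] In the second, from one fixed initialization, the left side of~\eqref{eq:bound} is at least $1/3$ for all $T$ and all $\eta\in(0,1]$. Conditions (i)--(iii) of Theorem~\ref{thm:fresh} hold.
\end{enumerate}
\end{proposition}

When $\sigma=0$, the right side of~\eqref{eq:bound} tends to zero as $T\to\infty$, whatever real value is assigned to $\Delta$. Part (a) therefore refutes the printed theorem even when a potential exists. Part (b) shows that, without a potential, no choice of constants restores the rate.

The potential is a strong premise. If all functions are twice continuously differentiable and $\nabla\F=(-\nabla_w\mathcal{U},\nabla_{\theta_1}\mathcal{V}_1,\ldots,\nabla_{\theta_N}\mathcal{V}_N)$ everywhere, then symmetry of mixed derivatives forces $(1+1/N)\nabla_w\nabla_{\theta_n}\Ex_{\mathcal P}[U_n]=0$. Neither the original argument nor ours establishes convergence for general adversarial coupling.

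\section{Conclusion}
We gave a short proof of the \texttt{FedAL} convergence bound by treating each round as one averaged step. Under the premises of the original proof, it retains the full range of step sizes and improves both numerical constants. The same lemma handles independent mini-batches and conflicting stages. Two counterexamples show that the assumptions listed with the original theorem do not suffice.

\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sup:lemma}
\begin{proof}
Put $D=\|Pg\|_t$. By the triangle inequality, \eqref{eq:onestep}, and~\eqref{eq:q},
\begin{equation}\label{eq:absorb}
D\le\|Pq\|_t+\tfrac14D,\qquad\text{so}\qquad D\le\tfrac43\|Pq\|_t.
\end{equation}
Smoothness gives $\F(z+v)\le\F(z)+\langle\nabla\F(z),v\rangle+\frac L2\|v\|^2$. Apply this to~\eqref{eq:onestep}:
\begin{align*}
\Ex^t\F(z^{t+1})-\F(z^t)
&\le-\langle a,P\,\Ex^tg\rangle+\tfrac12LD^2 &&\text{(Jensen)}\\
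&\le-\langle a,P\,\Ex^tq\rangle+L\|Pa\|D+\tfrac12LD^2 &&\text{(Cauchy--Schwarz and \eqref{eq:q})}\\
&\le-\langle a,P\,\Ex^tq\rangle+L\|Pa\|^2+\tfrac43L\|Pq\|_t^2 &&\text{($xD\le x^2+D^2/4$ and \eqref{eq:absorb})}.
\end{align*}
The last line is a sum over players. Block $j$ of $Pq$ has mean $c_j\tau\eta_ja_j$ and variance at most $4\tau^2\eta_j^2\sigma^2$. Since $m_j\le2\tau$ and $L\tau\eta_j\le1/8$, player $j$ contributes at most
\[
\Big(-c_j+\frac12+\frac{c_j^2}6\Big)\tau\eta_j\|a_j\|^2+\frac{16}3L\tau^2\eta_j^2\sigma^2.
\]
The coefficient in parentheses is $-1/3$ for $c_j=1$ and $-5/6$ for $c_j=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sup:main}
\begin{proof}
Take $q_j=g_{j,0}$ and $c_j=m_j/\tau$. Assumption~\ref{as:round}(i) gives the first two conditions in~\eqref{eq:q}. Since $\|g_j\|_t^2$ is the average of the $\|g_{j,r}\|_t^2$, Assumption~\ref{as:round}(ii) and Cauchy--Schwarz give, for each $i<m_j$,
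\[
\|g_{j,i}-q_j\|_t\le L\eta_j\sum_{r<m_j}\|g_{j,r}\|_t\le Lm_j\eta_j\|g_j\|_t.
\]
Squaring, averaging over $i$, and summing over $j$ gives the third condition. Now take expectations in Lemma~\ref{lem:step}, sum over $t<T$, use $\F(z^T)\ge\F^*$, and multiply by $3/(S\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fresh}}
\begin{proof}
Form $q$ from the same losses and mini-batches as $g$, but with the state and the anchors frozen at $z^t$. The server block has mean $a_0$ and variance at most $\sigma_{\rm u}^2$. A client block is an unbiased estimate of $\nabla\Vl_n$ or of $\nabla\Vg_n$, each with probability $1/2$. Its mean is therefore $a_n/2$. By the law of total variance, its variance is at most $(\sigma_{\rm v}^2+\sigma_{\rm w}^2)/2+\zeta^2/4$. The first two conditions in~\eqref{eq:q} hold with all $c_j=1$.

Every state visited in the round, including those that supply the anchors, lies within distance $\delta$ of $z^t$, where
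\[
\delta^2=\sum_j\Big(\eta_j\sum_{i<m_j}\|g_{j,i}\|\Big)^2\le\Ex_k\|Pg\|^2.
\]
For a given $k$, all clients are in the same stage. Applying (ii) once to the clients and once to the server gives $\|g-q\|^2\le2\Lambda^2\delta^2$. Taking $\Ex^t$ gives the third condition. Sum Lemma~\ref{lem:step} as before.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
In both instances, all parameters are scalars, $E=1$, $\ell$ is the cross-entropy, and every dataset has one sample. All variances are thus zero. Since $\tau=1$, each client step starts at its anchor, where the less-forgetting gradient vanishes. Write $s(x)=1/(1+e^{-x})$.

(a) Let $K=2$ and $f_n=(\theta_n,0)$, and let $h$ be constant. All datasets contain the same input, which client $n$ labels as class $n$. The listed assumptions hold. By symmetry, each stage preserves the relation $(\theta_1,\theta_2)=(\theta,-\theta)$. On this line, the local and transfer gradients of client~1 are $s(\theta)-1$ and $2s(\theta)-1$. The two stages act by
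\[
\theta\ \longmapsto\ v=\theta+\eta\big(1-s(\theta)\big)\ \longmapsto\ \theta+\eta\big(2-s(\theta)-2s(v)\big).
\]
The continuous function $2-s(\theta)-2s(v)$ has limits $2$ and $-1$ as $\theta\to-\infty$ and $\theta\to+\infty$. Initialize at one of its zeros. Every round then starts at the same state, and $v>\theta$ gives
\[
\nabla\mathcal{V}_1=3s(\theta)-2=2\big(s(\theta)-s(v)\big)\ne0.
\]
The other readings of $\nabla\mathcal{V}_1$ also give nonzero values. Placing the transfer anchor at $v$ gives $3(s(\theta)-s(v))$, and keeping only the local gradient gives $s(\theta)-1$. In each case $z^t$ and $a$ do not depend on $t$, so $\F(z)=\frac12\|z-z^0+a\|^2$ satisfies Assumption~\ref{as:potential}.

(b) Let $K=6$ and $u=(\frac16,\frac16,\frac16)$. On the open triangle $\{x\in(0,\infty)^3:\sum_ix_i=\frac12\}$, the function $\sum_i\log x_i$ is strictly concave, tends to $-\infty$ at the boundary, and has its maximum $-\log216$ at $u$. Its level set at $-\log300$ is therefore a smooth simple closed curve that avoids $u$. Let $\gamma$ be a diffeomorphism from $\mathbb{R}/2\pi\mathbb{Z}$ onto this curve. Put $f_n=0$ on the private inputs. On a distinct public input, put $f_n=\log p_n$, where
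\[
p_1(\theta_1)=(\gamma(\theta_1),u),\qquad p_2(\theta_2)=(u,\gamma(\theta_2)).
\]
The cross-entropy between $p_1$ and $p_2$, in either order, is the constant $\frac16\log300+\frac12\log6$. Hence the KD gradients vanish, as do the local gradients.

Choose a smooth, negative, $2\pi$-periodic function $\phi$ with $\phi'=1$ on $[-1,1]$. Define $H$ by
\[
s\big(H(p_1(\theta),w)\big)=s\big(-H(p_2(\theta),w)\big)=e^{\phi(\theta-w)}.
\]
This prescribes a smooth function on two disjoint compact embedded tori in $\mathbb{R}^6\times(\mathbb{R}/2\pi\mathbb{Z})$. Extend it to a smooth function with compact support, and take $h=(H,0)$. Then $U_n=\phi(\theta_n-w)$. Smoothness, periodicity, and compact support give the listed assumptions and conditions (i)--(iii) of Theorem~\ref{thm:fresh}.

Start at $\theta_1=\theta_2=w=0$. Whenever the three parameters agree, the server moves by $-\eta\phi'(0)=-\eta$. Each client then moves by $-\eta\phi'(\eta)=-\eta$, so the parameters agree again. Thus $|\nabla_w\mathcal{U}|=1$ at the start of every round, and the server alone contributes $1/3$ to the left side of~\eqref{eq:bound}.
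\end{proof}

\end{document}
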